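# Learning to Compete with Coupons, Boosts and Reserve Prices: Exact Revenue Ratios for Efficient Learners

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coupons, boosts and personalized reserve prices can raise the revenue of a second-price auction, but they are hard to optimize when bids are correlated. We ask what fraction of their best revenue a polynomial-time learner can earn if it may run any truthful auction. There is one slot, values lie in $[0,1]$, and an additive loss of $\epsilon$ per auction is allowed.

When the parameters are bounded-norm linear functions of advertiser features, we determine this fraction exactly. It is $1$ for eager reserves, $e/(e+1)\approx0.731$ for coupons capped by a floor price, and $1/(1+W((B-1)/e))$ for boosts in $[1,B]$, where $W$ is the Lambert function. For coupons without a floor it is $0$. The algorithms are unconditional, and the matching impossibility results assume that learning parity with noise is subexponentially hard. Without features, the positive guarantees need neither the norm bound nor the floor. In that case we show only that beating $e/(e+1)$ for coupons would yield a weak agnostic learner for disjunctions.

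## KEYWORDS

Coupon; Online advertising; Second-price auction; Improper learning

## 1 INTRODUCTION

Advertising platforms often tune a second-price auction with a few parameters per advertiser. A reserve price excludes low bids, and a boost rescales a bid [12]. A coupon, studied by Shen, Tang, Wang, Xu and Yang [22], is a discount on the winner's payment. It makes weak advertisers bid more, so that strong ones pay more.

Shen et al. cast coupon design as a learning problem, both without features and with a linear predictor of bounded norm. They prove NP-hardness, propose heuristics, and compare coupons with reserves and boosts experimentally. Their work leaves open how much of the revenue of the best coupons can be learned efficiently.

The hardness of finding good parameters does not settle this question. The platform wants the revenue, and it could collect that revenue with a different truthful auction. We therefore use the best parameters in hindsight as a benchmark and leave the learner's auction unrestricted. This is known as *improper* learning.

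The answer depends on how much a losing bidder of value $\theta$ can raise the winner's price. Under reserves he can raise it to $\theta$, under capped coupons by $\theta$, and under boosts to $B\theta$. A learner can collect $\theta$ itself almost for free. The remaining influence of the losers can be hedged against, but it can be computationally impossible to predict.

Our contributions are as follows. Throughout, values are bounded and an additive loss of $\epsilon$ per auction is allowed.

- We give one online algorithm that earns a fraction $1$ of the best eager-reserve revenue, $e/(e+1)$ of the best capped-coupon revenue, and an explicit fraction for boosts and for coupons combined with boosts. It works for any bid sequence fixed in advance, either without features or against bounded-norm linear policies.
- With features, we prove that all these fractions are optimal among efficient learners, assuming subexponential hardness of learning parity with noise (LPN). Under the same assumption, no positive fraction is attainable against uncapped coupons.
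- Without features, the fraction $e/(e+1)$ also holds against the uncapped coupons of [22]. Improving it would give a weak agnostic learner for disjunctions.

### 1.1 Additional related works

Roughgarden and Wang [20] show that optimizing eager reserves on correlated data is APX-hard, and obtain ratio $1/2$ offline and online. Derakhshan, Golrezaei and Paes Leme [8] obtain $0.684$ offline, and Niazadeh et al. [17] treat bandit feedback. These algorithms output a reserve vector. By dropping that requirement, we reach $1-1/k$ online, with sublinear regret, for every fixed $k$. Surrogate losses for feature-based reserves appear in [15, 21].

Our auctions build on Ronen's lookahead auction [19]. Dobzinski, Fu and Kleinberg [10] use one of the top bidders as a fallback buyer. Chen et al. [7] show that the $k$-lookahead auction earns a fraction of the optimal revenue tending to $e/(e+1)$. Dobzinski and Uziely [11] prove this tight using equal-revenue distributions and a weak bidder, as we do in Section 3.3. The constant itself is therefore not new. However, the lookahead auction needs the distribution of the top values conditional on all other bids, which cannot in general be estimated from polynomially many samples. Our learner has no distributional information.

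We also borrow log-uniform prices [4], Maurey's sampling argument [18], and the idea of avoiding NP-hardness by improper learning (e.g., [13]). Cryptographic limits on learning go back to Kearns and Valiant [14]. Our reduction uses the inner-product protocol of Aaronson and Wigderson [1], with one candidate per possible proof, as in Abboud, Rubinstein and Williams [2].

## 2 PRELIMINARIES

There is one slot and there are $n$ bidders with values $v_i\in[0,1]$. An auction is *truthful* if reporting one's value maximizes expected utility for all reports of the others, losers pay nothing, and the winner pays between zero and his report. Write $t^+=\max\{t,0\}$, and let $[t]_0^C$ denote $t$ clipped to $[0,C]$.

### 2.1 Second-price auction with coupons, boosts and reserves

A bidder with coupon $c_i\ge0$ bids $v_i+c_i$ [22, Theorem 3.1]. The highest bidder wins and pays the second-highest bid minus his coupon. Ties go to the highest value, that is, the smallest coupon. We call this the *uncapped* coupon auction. Its payments can be negative.

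The *capped* auction has a floor $C$, rejects bids below $C$, and requires $c_i\le C$. Put $\rho_i=C-c_i\ge 0$. Allowing also boosts $\beta_i\in[1,B]$, bidder $i$ has score $\beta_i(v_i-\rho_i)$. The highest non-negative score wins, with ties again going to the highest value. If $i$ wins, he pays

$$\tau_i=\rho_i+\frac1{\beta_i}\max_{j\ne i}\beta_j(v_j-\rho_j)^+\le v_i. \tag{1}$$

With *eager reserves* $r_i$, bidders with $v_i<r_i$ are removed. The highest remaining bidder pays the larger of his reserve and the next remaining value.

Replacing $\rho_i$ or $r_i$ by its minimum with $2$ changes no outcome, and we always do so.

### 2.2 Learning formulation

Fix rational constants $B\ge1$ and $\Lambda\ge2$.

*The general case.* In each auction, bidder $i$ has a feature vector $\boldsymbol x_i\in\mathbb R^d$ with $\|\boldsymbol x_i\|_1\le1$. Policies use weights with $\|\boldsymbol\omega\|_\infty,\|\boldsymbol\omega'\|_\infty\le\Lambda$. This choice of norms accommodates normalized one-hot encodings. We consider four classes.

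- $\mathcal R$: eager reserves $r_i=(\boldsymbol\omega\cdot\boldsymbol x_i)^+$.
- $\mathcal C_B$: any floor $C\ge 0$, coupons $c_i=[\boldsymbol\omega\cdot\boldsymbol x_i]_0^C$, and boosts $\beta_i=1+(B-1)[\boldsymbol\omega'\cdot\boldsymbol x_i]_0^1$. Thus $\mathcal C_1$ has coupons only.
- $\mathcal B_B$: boosts only, that is, $\mathcal C_B$ with $C=0$.
- $\mathcal U$: uncapped coupons $c_i=(\boldsymbol\omega\cdot\boldsymbol x_i)^+$.

*The no-feature case.* The same bidders attend all auctions, and a policy gives each of them arbitrary fixed parameters. Here $\mathcal C_1$ dominates $\mathcal U$, because the floor $C=\max_i c_i$ keeps the winner and weakly raises his payment.

A sequence of $T$ auctions is fixed in advance. In each round the learner sees the features, commits to a truthful auction, and observes all bids. As in [20, 22], bidders bid truthfully in each round. Let ALG be the learner's total revenue, and let OPT be the supremum of total revenue over the class.

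**Definition 2.1.** Ratio $\alpha$ is *attainable* against a class if, for every $\epsilon>0$, some learner runs in time $\mathrm{poly}(n,d)$ per round and satisfies

$$\mathbb E[\mathrm{ALG}]\ge\alpha\,\mathrm{OPT}-\epsilon T\qquad\text{whenever }T\ge T_0=\mathrm{poly}(n,d).$$

The polynomials may depend on $\epsilon$, $B$ and $\Lambda$.

For i.i.d. auctions, freezing such a learner at a uniformly random round gives the corresponding guarantee for learning from training data.

To state the result, define for $\theta,y\ge0$

$$u_\theta(y)=\begin{cases}y+B\theta&\text{for }\mathcal C_B,\\ \max\{y,(B-1)\theta\}&\text{for }\mathcal B_B,\end{cases}\qquad \frac1\gamma=1+\sup_{y>0}\frac{y}{1+y}\ln\frac{u_1(y)}{y}. \tag{2}$$

For $\mathcal R$, set $\gamma=1$. For $\mathcal C_1$, the supremum is $\max_{0<t<1}t\ln(1/t)=1/e$. For $\mathcal B_B$ with $B>1$, it is attained where $ye^y=(B-1)/e$, and it equals that $y$. Hence

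$$\gamma(\mathcal R)=1,\qquad\gamma(\mathcal C_1)=\frac e{e+1},\qquad\gamma(\mathcal B_B)=\frac1{1+W((B-1)/e)}.$$

**Assumption (subexponential LPN).** There is a constant $\nu\in(0,1/2)$ with the following property. For a uniform secret $\boldsymbol s\in\mathbb F_2^\lambda$, an LPN sample is a pair $(\boldsymbol a,\langle\boldsymbol a,\boldsymbol s\rangle+\chi)$, with $\boldsymbol a$ uniform and $\chi\sim\mathrm{Bernoulli}(\nu)$. No algorithm running in time $2^{O(\sqrt\lambda\log\lambda)}$ distinguishes LPN samples from uniform pairs with constant advantage.

For comparison, the standard attack takes time $2^{O(\lambda/\log\lambda)}$ [5].

**Theorem 2.2 (main result).**

*(a) Ratio $\gamma$ is attainable against each of $\mathcal R$, $\mathcal C_B$ and $\mathcal B_B$, in both the no-feature case and the general case.*

*(b) Under subexponential LPN, in the general case, no ratio above $\gamma$ is attainable against these classes, and no positive ratio is attainable against $\mathcal U$. This holds even for i.i.d. auctions.*

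## 3 THEORETICAL ANALYSIS

In this section we define the learner's auctions and bound their revenue on a single value profile. We then describe the markets used in the hardness results.

### 3.1 Dominant bidding strategies

Fix $k\ge2$. By adding dummy bidders of value zero, we may assume $n>k$. This does not affect $\mathcal R$, $\mathcal C_B$ or $\mathcal B_B$.

Rank the bidders by their bids $b_i$, breaking ties by index. The first $k$ form the set $K$ of *finalists*, and $\theta$ denotes the next bid. For each possible $K$, a *finalist auction* specifies:

- a *backstop* $z\in K$;
- for each $i\in K\setminus\{z\}$, an *offer* $p_i$ that depends only on $\theta$ and the bids of the other finalists, and is non-decreasing in those bids.

A finalist $i\ne z$ *accepts* if $b_i\ge p_i$. The highest-ranked accepting bidder wins. If nobody accepts, the backstop wins. The winner pays the infimum of his winning bids.

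**Lemma 3.1.** *A finalist auction is truthful. Its revenue is at least $\theta$, and at least every accepted offer.*

*Proof.* Fix the bids of everyone but $i$. Over all bids that make $i$ a finalist, $K$ and $\theta$ are constant. Raising $b_i$ leaves $p_i$ unchanged, improves the rank of $i$, and weakly raises the other offers. A winner therefore remains a winner, whether or not he is the backstop. A monotone allocation with threshold payments is truthful [16].

Every winning bid is at least $\theta$, since only finalists win. Now suppose that $a$ accepts. If $a$ wins, he pays at least $p_a$. Otherwise, suppose that the winner lowers his bid below $b_a$. Then either he stops being a finalist, or $a$ still accepts and outranks him. So the winner pays at least $b_a\ge p_a$. □

### 3.2 Properties of the offers

Measure prices by their markup over $\theta$. We will see that if the finalists alone justify a markup $y$, then the benchmark's markup lies in $[y,u_\theta(y)]$. The next lemma hedges over this interval.

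**Lemma 3.2.** *Let $A=e^{-Y/\gamma}$ with $Y$ uniform on $[0,1]$, and let $X=\max\{y,Au_\theta(y)\}$. For all $\theta,y\ge0$ and $g\in[y,u_\theta(y)]$,*

$$\theta+\mathbb E\big[X\,\mathbf 1\{X\le g\}\big]\ge\gamma(\theta+g).$$

*Proof.* If $u_\theta(y)=y$, then $X=g$ and the claim is clear. Otherwise $\theta>0$, and by homogeneity we may take $\theta=1$. Put $u=u_1(y)$ and $y'=\max\{y,ue^{-1/\gamma}\}$.

The variable $X$ has density $\gamma/t$ on $(y',u]$ and an atom of mass $1-\gamma\ln(u/y')$ at $y'$. The atom vanishes if $y'>y$. Therefore

$$\mathbb E X=\gamma(u-y')+y'\Big(1-\gamma\ln\frac u{y'}\Big),\qquad \mathbb E\big[X\,\mathbf 1\{X>g\}\big]\le\gamma(u-g).$$

Subtracting gives

$$1+\mathbb E\big[X\,\mathbf 1\{X\le g\}\big]-\gamma(1+g)\ \ge\ (1-\gamma)(1+y')-\gamma y'\ln\frac u{y'}.$$

Since $u\le u_1(y')$, the right side is non-negative by Equation (2). □

Fix an accuracy $\eta\in(0,1)$, and list the finalists by index rather than by bid. A *rule* specifies the backstop's position in this list, a number $A\in[0,1]$, and parameters for each position. These parameters are $(\hat\rho_i,\hat\beta_i)\in[0,2]\times[1,B]$, or $\hat r_i\in[0,2]$ for reserves.

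For $\mathcal C_B$ and $\mathcal B_B$, let $\hat\tau_i$ be the expression in Equation (1), evaluated on the bids with the rule's parameters and with $j$ restricted to finalists. The offer is

$$p_i=\theta+\max\{y_i,Au_\theta(y_i)\}-\eta,\qquad y_i=(\hat\tau_i-\theta)^+. \tag{3}$$

For $\mathcal R$, the offer is

$$p_i=\max\Big(\{\hat r_i-\eta\}\cup\{b_j:j\in K\setminus\{i\},\ b_j\ge\hat r_j-\eta\}\Big). \tag{4}$$

Both are non-decreasing in the other finalists' bids. They are also piecewise linear in each bid, so payments can be computed in time polynomial in $k$.

Offer (3) is built from maxima, sums and products of bounded quantities, and from division by $\hat\beta_i\ge1$. It is thus $\kappa$-Lipschitz in $(A,\hat{\boldsymbol\rho},\hat{\boldsymbol\beta})$ in the maximum norm, for some $\kappa\ge1$ depending only on $B$. Put $\delta=\eta/(2\kappa)$, and restrict rules to a grid of mesh $\delta$. The number of rules is then $M=k\cdot O_B(1/\eta)^{2k+1}$.

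**Proposition 3.3.** *Consider a value profile on which a policy in $\mathcal R$, $\mathcal C_B$ or $\mathcal B_B$ earns $R$. Suppose we have estimates of the finalists' parameters, each with error at most $\delta$. Choose the backstop uniformly, independently draw $A$ as in Lemma 3.2, and round $A$ and the estimates to the grid. The resulting rule has expected revenue at least*

$$(1-1/k)\,\gamma R-2\eta.$$

*Proof.* If $R\le\theta$, apply Lemma 3.1. Otherwise the benchmark winner $w$ has $v_w\ge R>\theta$ and is a finalist.

*Coupons and boosts.* Let $\tau$ be the price (1) for $w$ with the true parameters and with $j$ restricted to finalists. Put $y=(\tau-\theta)^+$ and $g=R-\theta$. We claim that $y\le g\le u_\theta(y)$.

The first inequality holds because $\tau\le R$. If $R=\tau$, then $g=y$ and the second holds too. Otherwise a non-finalist sets the price, so $R\le\rho_w+B\theta$. For $\mathcal C_B$ we have $\rho_w\le\tau\le\theta+y$, which gives $g\le y+B\theta$. For $\mathcal B_B$ we have $\rho_w=0$, which gives $g\le(B-1)\theta$. This proves the claim.

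Suppose $w\ne z$, and let $X$ be as in Lemma 3.2. After rounding, every parameter is within $2\delta$ of its true value. Hence

$$\theta+X-2\eta\le p_w\le\theta+X.$$

If $X\le g$, then $p_w\le R\le v_w$, so $w$ accepts and the revenue is at least $\theta+X-2\eta$. In any case the revenue is at least $\theta$. By Lemma 3.2, its expectation is at least $\gamma R-2\eta$. Finally, $w\ne z$ with probability $1-1/k$.

*Reserves.* The lowered reserves satisfy $r_i-2\eta\le\hat r_i-\eta\le r_i$, so $w$ clears his. Let $a$ be a finalist of highest value among those who clear their lowered reserves, choosing $a=w$ if possible. Evaluating (4) for $a$ gives $v_a\ge p_a$.

If $a\ne w$, then $p_a\ge v_w\ge R$. If $a=w$, there are two cases. Either $R=r_w\le p_a+2\eta$, or $R=v_j$ for some $j\ne w$ who clears $r_j$. In the latter case $v_j>\theta$, so $j$ is a finalist and $p_a\ge R$.

Thus the revenue is at least $R-2\eta$ whenever $a\ne z$. This has probability $1-1/k$. □

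### 3.3 Markets with a hidden value

Fix $\theta\ge0$, $0\le y<u\le1-\theta$ and an integer $L$. Put $g_j=y+(u-y)j/L$, and draw a *level* $\ell\in\{1,\dots,L\}$ with $\Pr[\ell\ge j]=g_1/g_j$. One bidder, the *leader*, has value $\theta+g_\ell$. All other bidders are *helpers*, with values at most $\theta$. Write

$$V=\theta+\mathbb E g_\ell,\qquad V_0=\theta+g_1.$$

**Lemma 3.4.**

*(a) If the auction, the features and the helpers' values are jointly independent of $\ell$, a truthful auction has expected revenue at most $V_0$.*

*(b) For $\mathcal C_B$ or $\mathcal B_B$, and any $\alpha\in(\gamma,1]$, there are rational $\theta,y>0$ and an $L$ such that $u=u_\theta(y)$ gives a market with $\alpha V>V_0$.*

*(c) For any $\alpha>0$, the market with $\theta=y=0$, $u=1$ and large $L$ has $\alpha V>V_0$.*

*Proof.* (a) Let $a_j$ and $U_j$ be the leader's winning probability and expected utility at level $j$. The helpers pay at most $\theta(1-a_j)$ in expectation, so the revenue at level $j$ is at most $\theta+g_ja_j-U_j$. Truthfulness gives $U_1\ge0$ and $U_{j+1}\ge U_j+(g_{j+1}-g_j)a_j$.

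Put $G_j=g_1/g_j$ for $j\le L$, and $G_{L+1}=0$. Then

$$\mathbb E[g_\ell a_\ell-U_\ell]\le\sum_{j=1}^La_j\big[(G_j-G_{j+1})g_j-G_{j+1}(g_{j+1}-g_j)\big]=a_Lg_1\le g_1.$$

(b) We have $\mathbb Eg_\ell=g_1\big(1+\sum_{j\ge2}(g_j-g_{j-1})/g_j\big)$. As $L\to\infty$,

$$\frac V{V_0}\to1+\frac y{\theta+y}\ln\frac uy.$$

The limit depends only on $y/\theta$, and its supremum is $1/\gamma$. Choose $y/\theta$ so that it exceeds $1/\alpha$, and scale so that $\theta+u\le1$.

(c) Here $V/V_0=\sum_{j\le L}1/j$, which is unbounded. □

## 4 THE NO-FEATURE CASE

We first identify the obstacle to beating $e/(e+1)$. We then give the learning algorithm and its guarantee.

### 4.1 Hardness results

In *weak agnostic learning of disjunctions*, we receive samples from distributions $D_0$ and $D_1$ on $\{0,1\}^N$. We are promised that some disjunction $\bigvee_{i\in S}\xi_i$ takes the value $b$ with probability at least $1-\zeta$ under $D_b$, for $b=0,1$. The goal is a classifier whose acceptance probability under $D_1$ exceeds that under $D_0$ by a constant.

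We know of no polynomial-time algorithm for any constant $\zeta>0$. The algorithms of [3, 9] need either polynomially small $\zeta$ or time $2^{N^{\Omega(1)}}$.

**Theorem 4.1.** *Suppose that a ratio $\alpha>e/(e+1)$ is attainable against $\mathcal U$ or $\mathcal C_1$ in the no-feature case. Then, for some constant $\zeta>0$, this problem has a randomized polynomial-time algorithm with constant expected advantage.*

*Proof.* We may assume $\alpha\le1$. Since $\mathcal C_1$ dominates $\mathcal U$, it suffices to treat $\mathcal U$. Take the market of Lemma 3.4(b) for $\mathcal C_1$, so that $g_j=y+\theta j/L$.

There are $L$ blocks of $N$ helpers. At level $\ell$, draw $\boldsymbol\xi^\ell$ from $D_1$ and every other $\boldsymbol\xi^j$ from $D_0$. Helper $(j,i)$ has value $\theta\xi^j_i$.

Give coupon $g_j$ to helper $(j,i)$ if $i\in S$, and give no other coupons. With probability at least $1-L\zeta$, the disjunction is true on block $\ell$ and on no other block. The highest helper bid is then $\theta+g_\ell$, so the leader wins the tie and pays his value. Otherwise the revenue is at least $-1$. These coupons therefore earn at least $V-2L\zeta$ in expectation.

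To classify a point, run the learner on such auctions until a uniformly random round $t\le T_0$. In round $t$, use the test point as $\boldsymbol\xi^\ell$, and accept with probability equal to the revenue.

Under $D_1$, the acceptance probability is at least $\alpha(V-2L\zeta)-\epsilon$. Under $D_0$, the helpers' values are independent of $\ell$, so it is at most $V_0$ by Lemma 3.4(a). The gap is a positive constant for small $\zeta$ and $\epsilon$. □

### 4.2 Learning algorithm

We assign each auction to one of $Q$ *cells* and learn a separate rule for each cell. The cell may depend on the bids only through $K$.

**Algorithm 1** Learning finalist auctions

1. In every cell, give each rule weight $1$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Collect the bids, and find $K$, $\theta$ and the cell.
4. &emsp;Draw a rule in proportion to the weights of this cell, and run its finalist auction.
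5. &emsp;Multiply the weight of each rule in this cell by $e^{\eta R'}$, where $R'$ is the revenue it would have earned.
6. **end for**

It is equivalent to draw a rule for every cell before the bids arrive. So each round is truthful by Lemma 3.1. Only visited cells need to be stored. Including the rules of several classes gives all their guarantees at once.

Consider rewards in $[0,1]$ over $T'$ rounds. Exponential weights with rate $\eta$ earns, in expectation, within $(\ln M)/\eta+\eta T'/8$ of the best of $M$ experts [6, Theorem 2.2]. Summing over cells, every map $\phi$ from cells to rules satisfies

$$\mathbb E[\mathrm{ALG}]\ge\mathrm{Rev}(\phi)-\frac{Q\ln M}\eta-\frac{\eta T}8, \tag{5}$$

where $\mathrm{Rev}(\phi)$ is the total revenue of following $\phi$.

### 4.3 Solution for the no-feature case

**Theorem 4.2.** *In the no-feature case, let the cell be $K$, so that $Q\le n^k$. Against each of $\mathcal R$, $\mathcal C_B$ and $\mathcal B_B$,*

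$$\mathbb E[\mathrm{ALG}]\ge(1-1/k)\,\gamma\,\mathrm{OPT}-3\eta T-\frac{Q\ln M}\eta.$$

*Proof.* Fix a benchmark policy. The set $K$ determines the finalists' parameters exactly. So for each backstop position and each $A$, Proposition 3.3 defines a map from cells to rules. Average Inequality (5) over these maps, and take the supremum over policies. □

Since $\mathrm{OPT}\le T$, the choices

$$k=\lceil2/\epsilon\rceil,\qquad\eta=\epsilon/10,\qquad T_0=Q\eta^{-2}\ln M \tag{6}$$

prove Theorem 2.2(a) in this case, with $T_0=n^{O(1/\epsilon)}$.

Alternatively, for fixed $k$ and $T>n^k$, take $\eta=\sqrt{n^k/T}$. The learner then runs in time $\mathrm{poly}(n,T)$ and earns $(1-1/k)\gamma\,\mathrm{OPT}-O(\sqrt{n^kT}\log T)$.

## 5 THE GENERAL CASE

Features may now be new in every auction. We first show that short random summaries of the features can replace bidder identities. We then prove that the resulting ratios are optimal.

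### 5.1 Algorithm for the general case

A *sketch* of $\boldsymbol x$ consists of $m$ independent draws. Each draw is the signed index $(j,\operatorname{sign}x_j)$ with probability $|x_j|$, and is blank with probability $1-\|\boldsymbol x\|_1$. Sketches are drawn independently of the bids. The cell is the list of the finalists' sketches, in index order, so $Q=(2d+1)^{km}$.

**Theorem 5.1.** *Let $m=\lceil2\Lambda^2B^2\delta^{-2}\ln(4k/\eta)\rceil$. In the general case, against each of $\mathcal R$, $\mathcal C_B$ and $\mathcal B_B$,*

$$\mathbb E[\mathrm{ALG}]\ge(1-1/k)\,\gamma\,\mathrm{OPT}-4\eta T-\frac{Q\ln M}\eta.$$

*Proof.* Fix a policy. Score a draw $(j,\pm)$ as $\pm\omega_j$, and a blank as $0$. The scores lie in $[-\Lambda,\Lambda]$ and have mean $\boldsymbol\omega\cdot\boldsymbol x$. By Hoeffding's inequality, their average errs by more than $\delta/B$ with probability at most

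$$2\exp\Big(-\frac{m\delta^2}{2\Lambda^2B^2}\Big)\le\frac\eta{2k}.$$

The same holds for $\boldsymbol\omega'$. Each parameter is a $B$-Lipschitz function of one inner product. So in each auction, with probability at least $1-\eta$, the cell determines estimates of all finalists' parameters with error at most $\delta$.

For each backstop position and each $A$, these estimates define a map from cells to rules. By Proposition 3.3, the average of these maps earns at least $(1-1/k)\gamma R-3\eta$ in expectation in an auction where the policy earns $R$. Apply Inequality (5) conditionally on the sketches, and average. □

The choices (6) complete the proof of Theorem 2.2(a). For fixed $B$, they give $T_0=(2d+1)^{O(\Lambda^2\epsilon^{-3}\log(1/\epsilon))}$, independently of $n$. In particular, the guarantee covers advertisers who have never been seen before.

### 5.2 Hardness results

We encrypt the leader's level in the helpers' features. Each helper represents one claimed decryption, and a linear policy that knows the key gives him a weight reflecting the validity of his claim. The auction then takes the maximum over all helpers.

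**Lemma 5.2.** *Fix $L$, $\zeta>0$ and $\nu<1/2$. There are a constant $r$ and an algorithm that maps a level $\ell$ and $r$ pairs in $\mathbb F_2^\lambda\times\mathbb F_2$ to a list of non-negative vectors $\boldsymbol f_\pi$ with $\|\boldsymbol f_\pi\|_1\le1$. The number of vectors, their dimension and the running time are $2^{O(\sqrt\lambda\log\lambda)}$. Moreover:*

*(a) If the pairs are uniform, the list is independent of $\ell$.*

*(b) For each secret $\boldsymbol s$, there is a $0/1$ vector $\boldsymbol\omega^*$ such that, if the pairs are LPN samples for $\boldsymbol s$, then for every $\ell$,*

$$\Pr\big[\max_\pi\boldsymbol\omega^*\cdot\boldsymbol f_\pi=\ell/L\big]\ge1-\zeta.$$

*Proof.* **Encryption.** Choose an encoder $\mathrm{enc}:\{1,\dots,L\}\to\mathbb F_2^r$ and a decoder $\mathrm{dec}:\mathbb F_2^r\to\{1,\dots,L\}$ that recover every level with probability at least $1-\zeta$ under independent noise of rate $\nu$. A repetition code of constant length suffices.

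Given pairs $(\boldsymbol a_j,\sigma_j)_{j\le r}$, put $\boldsymbol\sigma'=\boldsymbol\sigma+\mathrm{enc}(\ell)$. The vectors will depend only on $(\boldsymbol a_j)_j$ and $\boldsymbol\sigma'$, which proves (a).

**Polynomials.** Let $h=\lceil\sqrt\lambda\rceil$, and let $q$ be the least power of two with $q\ge2hL$. Fix distinct $t_1,\dots,t_h\in\mathbb F_q$.

After padding with zeros, view $\boldsymbol a\in\mathbb F_2^\lambda$ as an $h\times h$ matrix. Let $\tilde{\boldsymbol a}(t)$ be the vector of $h$ polynomials of degree less than $h$ whose value at $t_i$ is the $i$-th row. Define

$$P_j(t)=\langle\tilde{\boldsymbol a}_j(t),\tilde{\boldsymbol s}(t)\rangle.$$

This polynomial has degree at most $2h-2$, and $\sum_iP_j(t_i)=\langle\boldsymbol a_j,\boldsymbol s\rangle$.

**Vectors.** The index $\pi=(\pi_1,\dots,\pi_r)$ ranges over all $r$-tuples of polynomials over $\mathbb F_q$ of degree at most $2h-2$. Let $\boldsymbol\sigma(\pi)\in\mathbb F_2^r$ have $j$-th bit $1$ exactly when $\sum_i\pi_j(t_i)\ne0$. Put $\ell(\pi)=\mathrm{dec}(\boldsymbol\sigma'+\boldsymbol\sigma(\pi))$.

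Coordinates are indexed by $\mathbb F_q\times(\mathbb F_q^h)^r\times\mathbb F_q^r$. For every $t\in\mathbb F_q$, the vector $\boldsymbol f_\pi$ has entry $\ell(\pi)/(Lq)$ at the coordinate

$$\big(t,\ (\tilde{\boldsymbol a}_j(t))_j,\ (\pi_j(t))_j\big).$$

All its other entries are zero. There are $q^{(2h-1)r}$ vectors, of dimension $q^{1+(h+1)r}$, and they can be computed without knowing $\boldsymbol s$.

**Weights.** Set $\omega^*=1$ at $(t,(\boldsymbol\mu_j)_j,(o_j)_j)$ exactly when $\langle\boldsymbol\mu_j,\tilde{\boldsymbol s}(t)\rangle=o_j$ for all $j$. Then

$$\boldsymbol\omega^*\cdot\boldsymbol f_\pi=\frac{\ell(\pi)}L\,\Pr_{t\in\mathbb F_q}\big[\pi_j(t)=P_j(t)\text{ for all }j\big].$$

If $\pi\ne P=(P_1,\dots,P_r)$, this is at most $(2h-2)/q\le1/L$. If $\pi=P$, it equals $\ell(P)/L\ge1/L$. Hence the maximum is $\ell(P)/L$.

Finally, $\boldsymbol\sigma'+\boldsymbol\sigma(P)$ is $\mathrm{enc}(\ell)$ plus the LPN noise. So $\ell(P)=\ell$ with probability at least $1-\zeta$. □

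*Proof of Theorem 2.2(b).* No ratio above $1$ is attainable, as the sequence with all values $1$ shows. So suppose that some $\alpha\le1$ is attainable, with $\alpha>\gamma$ for $\mathcal C_B$ or $\mathcal B_B$, or with $\alpha>0$ for $\mathcal U$. Take the corresponding market from Lemma 3.4, and choose constants $\zeta,\epsilon>0$ with

$$\alpha(V-2\zeta)-\epsilon>V_0. \tag{7}$$

We are given pairs that are either LPN samples or uniform. For each auction, draw a fresh level $\ell$ and apply Lemma 5.2 to $r$ fresh pairs. The leader has value $\theta+g_\ell$ and feature vector $\boldsymbol 0$. For each $\pi$ there is a helper with value $\theta$ and feature vector $(1/2,\boldsymbol f_\pi/2)$.

Suppose first that the pairs are LPN samples. Given $\boldsymbol s$, the auctions are i.i.d. Write $F_\pi=\boldsymbol\omega^*\cdot\boldsymbol f_\pi\in[0,1]$. Each policy below has weights of absolute value at most $2$, and gives the leader no coupon and boost $1$.

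- For $\mathcal C_B$, use $C=\theta+y$, $\boldsymbol\omega=(2y,2\theta\boldsymbol\omega^*)$ and $\boldsymbol\omega'=(2,\boldsymbol0)$. Helper $\pi$ has coupon $y+\theta F_\pi$, boost $B$ and score $B\theta F_\pi$. The leader's score is $g_\ell-y=B\theta\ell/L$.
- For $\mathcal B_B$, where $u=(B-1)\theta$, use $\boldsymbol\omega'=(2y/u,\ 2(1-y/u)\boldsymbol\omega^*)$. Helper $\pi$ has score $\theta+y+(u-y)F_\pi$. The leader's score is $\theta+y+(u-y)\ell/L$.
- For $\mathcal U$, use $\boldsymbol\omega=(0,2\boldsymbol\omega^*)$. Helper $\pi$ bids $F_\pi$, and the leader bids $\ell/L$.

In each case, when $\max_\pi F_\pi=\ell/L$, the leader wins the tie and pays his value. Otherwise the revenue is at least $-1$. So the policy earns at least $V-2\zeta$ per auction in expectation. Over $T_0$ rounds, the learner's expected average revenue is therefore at least $\alpha(V-2\zeta)-\epsilon$.

Suppose instead that the pairs are uniform. In every round, $\ell$ is independent of the features, the history and the learner's randomness. By Lemma 3.4(a), the expected average revenue is at most $V_0$.

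Now simulate $T_0$ rounds, and output "LPN" with probability equal to the average revenue. By Inequality (7), this test has constant advantage. It runs in time $\mathrm{poly}(n,d)=2^{O(\sqrt\lambda\log\lambda)}$, contradicting the assumption. □

*Remark.* The limits for $\mathcal C_B$ and $\mathcal B_B$ are purely computational. Add two dummy bidders of value zero, make one the backstop, and let everyone but the other be a finalist. Then $\theta=0$, and for any fixed policy the offers (3) lose at most $2\eta$ per auction. We may assume $C\le\Lambda+1$, since higher floors earn nothing. Exponential weights over a grid of $e^{O(d)}$ policies thus achieves ratio $1$ once $T$ is a large enough multiple of $d$, but in exponential time.

## 6 CONCLUSION

For bounded-norm linear policies, and under subexponential LPN, we have determined the fraction of the best revenue that an efficient truthful learner can earn. It is all of it for eager reserves, $e/(e+1)$ for capped coupons, an explicit decreasing function of $B$ for boosts, and none for uncapped coupons.

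Two limitations remain. Without features, our evidence that $e/(e+1)$ is optimal is a reduction from agnostic learning of disjunctions, not from LPN. Also, the number of auctions that our learner needs is a polynomial whose degree grows with $1/\epsilon$. It would be useful to know how far this degree can be lowered.
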